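# Finite-Order Optimality Criteria for Convex Semi-Infinite Programming Problems with Compact Index Sets: the Weakest Assumption on the Slack Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex Semi-Infinite Programming problems with an arbitrary compact index set in $\mathbb R^p$ and a constraint function of class $C^r$ in the index, $0\le r\le\infty$. Let $h$ be the slack function of a relative interior point of the feasible set $X$. If the ideal of $C^r$ functions dominated by $h$ is closed, the problem reduces exactly to a convex problem with equality constraints at the immobile indices and at most $\dim X$ inequality constraints. All these constraints are formed from derivatives of bounded order. If the ideal is not closed, some linear problem with the same slack function has a solution that cannot be recognized from derivatives at finitely many indices. The resulting criterion contains the implicit criterion of Kostyukova and Tchemisova, and it admits irregular index sets, higher immobility orders, and infinitely many immobile indices. For subanalytic index sets, it holds with derivatives of order at most $k+1$ for every consistent member of a generic smooth $k$-parameter family.

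**Keywords** Convex Programming · Semi-Infinite Programming (SIP) · Constraint Qualifications (CQ) · immobile index · closed ideal · optimality conditions

**Mathematics Subject Classification** 90C25 · 90C34 · 90C46

## 1 Introduction

A convex SIP problem asks for the minimum of a convex function on $\mathbb R^n$ under convex constraints $f(x,t)\le0$ indexed by an infinite set $T$. If $T$ is compact, the data are continuous and the Slater condition holds, then $n$ active constraints suffice to certify optimality [1,2]. Without this condition, there may be no certifying finite subsystem.

Two general remedies are known. Facial reduction [3] replaces the constraint cone by its minimal face, but leaves the dual of that face to be described. Asymptotic conditions, such as those of [4] and the recent ones of Caro, Correa and Hantoute [5], need no CQ, but contain limits or closures of sets of approximate subgradients.

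A third approach seeks exact conditions in terms of derivatives of $f$ with respect to $t$ at the *immobile indices*, that is, the indices active at all feasible points. It has been developed for intervals [6], for polyhedral index sets [7,8], and for copositive problems [10,11]. In the last class the immobile set may be infinite, but $f$ is quadratic in $t$.

The closest work to ours is that of Kostyukova and Tchemisova [9], which treats smooth data and index sets given by finitely many nonlinear inequalities. It assumes the Mangasarian–Fromovitz CQ (MFCQ) for $T$ at the immobile indices, and immobility orders at most one. These assumptions force the immobile set to be finite. Infinite immobile sets and higher orders are posed as open directions in [9, Sect. 7].

We determine how far these assumptions can be weakened, in terms of the slack function $h=-f(\tilde x,\cdot)$ of one relative interior feasible point $\tilde x$. The results are as follows.

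*a)* If the ideal of $C^r$ functions that are $O(h)$ on $T$ is closed, an optimality criterion of finite order holds (Theorems 4.1 and 4.2). It implies Theorem 4.2 of [9], with the bound $n$ replaced by the dimension of the feasible set (Proposition 5.2).

*b)* Closedness is also necessary for such a criterion to hold for all problems with given $T$ and $h$ (Theorem 4.3). Hence no weaker assumption on the pair $(T,h)$ is possible.

*c)* For $C^\infty$ data and tame index sets, including all compact subanalytic ones, the assumption holds with order $k+1$ for all consistent members of a generic $k$-parameter family (Theorem 5.1). This order does not depend on $n$, $p$ or $T$.

Several tools are borrowed. Our ideal is the linear span of a minimal face in the sense of [3]. The use of Helly's theorem goes back to Levin [12], and limit constraints are adjoined by compactification in [13]. Closed ideals of differentiable functions are a classical subject [14,15], and resolution of singularities was applied to the related division problem in [16]. Result *b)* is in the spirit of the weakest CQ of Gould and Tolle [17]. Result *c)* follows the idea of properties failing only in infinite codimension [18]; generic one-parameter SIP problems are studied in [19].

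Section 2 states the problem and the assumption. Section 3 studies the normalized constraints, and Section 4 proves the criteria and their converse. Section 5 verifies the assumption in four special cases. An example is given in Section 6, followed by open questions and conclusions.

## 2 Convex SIP Problem with Compact Index Set

Let $T\subset\mathbb R^p$ be nonempty and compact, and let $r\in\{0,1,\dots,\infty\}$. Consider

$$\text{(SIP)}:\qquad \min_{x\in\mathbb R^n} c(x),\quad\text{s.t. } f(x,t)\le0\ \ \forall t\in T .$$

We call it a *$C^r$ problem* if

- $c:\mathbb R^n\to\mathbb R$ and $f(\cdot,t)$, $t\in T$, are convex;
- the derivatives $\partial_t^\alpha f$, $|\alpha|\le r$, exist and are continuous on $\mathbb R^n\times\mathbb R^p$;
- the feasible set $X$ is nonempty.

These conditions are assumed throughout. Put $f_x:=f(x,\cdot)$ and $d:=\dim X$, and let
$$T^*:=\{t\in T: f(x,t)=0\ \ \forall x\in X\}$$
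be the set of immobile indices.

The letter $N$ always denotes a finite integer with $0\le N\le r$, and $C$ denotes constants that may change from line to line. Two nonnegative functions are *comparable* if each is at most a constant multiple of the other. The $N$-jet (Taylor polynomial) of $\varphi$ at $\tau$ is $j^N_\tau\varphi$. We fix a closed ball $B$ with $T\subset\operatorname{int}B$ and put
$$\|\varphi\|_N:=\max_{|\alpha|\le N}\max_{B}|\partial^\alpha\varphi| .$$

**Definition 2.1** A *slack function* of (SIP) is a function $h=-f_{\tilde x}$ with $\tilde x\in\operatorname{ri}X$. Given $h$, put
$$|\varphi|_h:=\inf\{C\ge0:\ |\varphi|\le Ch\text{ on }T\},\qquad I:=\{\varphi\in C^r(\mathbb R^p):\ |\varphi|_h<\infty\}.$$

The set $I$ is an ideal of $C^r(\mathbb R^p)$. We fix $\tilde x$ and $h$ from now on.

**Lemma 2.1** *The set $D:=\{x\in\mathbb R^n: f_x\in I\}$ is convex, and $X\subset D\subset\operatorname{aff}X$.*

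*Proof.* Let $D'$ be the set of $x$ such that $f_x\le Ch$ on $T$ for some $C\ge0$. It is convex and contains $X$ and $D$. Take $x\in D'$ and $\varepsilon=1/(1+C)$. By convexity,
$$f_{\tilde x+\varepsilon(x-\tilde x)}\le-(1-\varepsilon)h+\varepsilon Ch=0\quad\text{on }T,$$
so $x\in\operatorname{aff}X$. Since $\tilde x\in\operatorname{ri}X$, the point $y=\tilde x-\delta(x-\tilde x)$ is feasible for some $\delta>0$. Then $-(1+\delta)h\le f_y+\delta f_x\le\delta f_x$ on $T$. Hence $f_x\in I$, and $D'=D$. □

It follows that $T^*=\{t\in T:h(t)=0\}$ and that any two slack functions are comparable on $T$. So neither $I$ nor the next assumption depends on $\tilde x$.

**Assumption $(A_N)$.** *There is a constant $C$ such that $|\varphi|_h\le C\|\varphi\|_N$ for all $\varphi\in I$.*

We give $C^r(\mathbb R^p)$ the topology of locally uniform convergence of derivatives.

**Lemma 2.2** *The ideal $I$ is closed iff $(A_N)$ holds for some $N$.*

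*Proof.* The inequality $|\varphi|\le C\|\varphi\|_Nh$ on $T$ is preserved under limits, so $(A_N)$ implies closedness.

Conversely, let $I$ be closed, and hence a Fréchet space. The continuous functionals $\varphi\mapsto\varphi(t)/h(t)$, $t\in T\setminus T^*$, are pointwise bounded on $I$. By the Banach–Steinhaus theorem, $|\varphi|_h$ is at most a constant times the $C^N$ norm of $\varphi$ on some compact set, for some $N$. Apply this to $\theta\varphi$, where $\theta$ is smooth, equals $1$ on $T$, and is supported in $B$. □

**Definition 2.2** A *local functional of order at most $N$* at $\tau\in T$ has the form
$$\Lambda\varphi=\sum_{|\alpha|\le N}a_\alpha\partial^\alpha\varphi(\tau).$$
Let $E_N(\tau)$ be the space of those that vanish on $I$. Let $K_N(\tau)$ be the cone of those with $\Lambda\varphi\ge0$ whenever $\varphi\in I$ and $\varphi\ge0$ on $T$.

Define
$$Q_N:=\{x\in\mathbb R^n:\ \Lambda f_x=0\ \ \forall\Lambda\in E_N(\tau),\ \forall\tau\in T^*\}.\tag{1}$$
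For finitely many $\tau_i\in T$ and $\Lambda_i\in K_N(\tau_i)$, consider the auxiliary problem
$$(\mathrm{NLP}_N):\qquad\min c(x),\quad\text{s.t. } x\in Q_N,\quad \Lambda_if_x\le0,\ i=1,\dots,m.$$
By Lemma 2.1, its feasible set contains $X$. So a point of $X$ that solves it also solves (SIP).

**Definition 2.3** The *criterion of order $N$ holds* for (SIP) if every optimal solution of (SIP) solves some problem $(\mathrm{NLP}_N)$.

## 3 Normalized Constraints and their Properties

Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in $\{|t|\le1/2\}$. Put $\chi_{\tau,\delta}(t):=\chi((t-\tau)/\delta)$. The first lemma does not use $(A_N)$.

**Lemma 3.1** *Let $\tau\in T$, and let $U$ be an open neighborhood of $\tau$.*

*(a) If $\varphi\in C^r(\mathbb R^p)$ and $j^N_\tau\varphi=0$, then $\|\chi_{\tau,\delta}\varphi\|_N\to0$ as $\delta\downarrow0$.*

*(b) There are $\psi_1,\dots,\psi_M\in I$ with compact supports in $U$, and local functionals $a_1,\dots,a_M$ of order at most $N$ at $\tau$, such that every $\varphi\in I$ can be written as*
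$$\varphi=\sum_{i=1}^Ma_i(\varphi)\psi_i+\varphi^0,\qquad\varphi^0\in I,\quad j^N_\tau\varphi^0=0.\tag{2}$$
*Moreover, with $C$ independent of $\varphi$,*
$$|\varphi-\varphi^0|_h+\|\varphi^0\|_N\le C\|\varphi\|_N.\tag{3}$$

*Proof.* (a) On the support of $\chi_{\tau,\delta}$ we have $\partial^\beta\varphi=o(\delta^{N-|\beta|})$ for $|\beta|\le N$, and $\partial^\gamma\chi_{\tau,\delta}=O(\delta^{-|\gamma|})$. Apply the Leibniz rule.

(b) Choose elements of $I$ whose jets form a basis of $j^N_\tau I$, and multiply them by a cutoff function. Let $a_i$ be the coordinate functionals of this basis, extended linearly to all $N$-jets. Then (2) holds, and $|a_i(\varphi)|\le C\|\varphi\|_N$ gives (3). □

We use Whitney's spectral theorem ([14]; [15, Ch. II]): *a function $\varphi\in C^N(\mathbb R^p)$ belongs to a closed ideal $J$ of $C^N(\mathbb R^p)$ iff $j^N_\tau\varphi\in j^N_\tau J$ for every $\tau\in\mathbb R^p$.*

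**Proposition 3.1** *Under $(A_N)$, we have $Q_N=D$. This set is closed and convex, and $x\mapsto\Lambda f_x$ is convex on it for all $\Lambda\in K_N(\tau)$, $\tau\in T$.*

*Proof.* Clearly $D\subset Q_N$, and $Q_N$ is closed. Let $J$ be the closure of $I$ in $C^N(\mathbb R^p)$. Since smooth functions are dense in this space, $J$ is an ideal. By $(A_N)$, every $\varphi\in J$ satisfies $|\varphi|_h<\infty$.

Let $x\in Q_N$. For $\tau\in T^*$, definition (1) says that $j^N_\tau f_x\in j^N_\tau I$. For $\tau\notin T^*$ the same inclusion holds, because $I$ contains all smooth functions supported close enough to $\tau$. Whitney's theorem gives $f_x\in J$, so $x\in D$. Convexity of $Q_N$ now follows from Lemma 2.1.

Finally, let $x,y\in D$ and $\theta\in[0,1]$. The function $\theta f_x+(1-\theta)f_y-f_{\theta x+(1-\theta)y}$ lies in $I$ and is nonnegative on $T$. Applying $\Lambda$ proves the last assertion. □

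**Proposition 3.2** *Under $(A_N)$, every sequence in $T\setminus T^*$ has a subsequence $t_k\to\tau\in T$ such that*
$$\lim_{k\to\infty}\frac{\varphi(t_k)}{h(t_k)}=\Lambda\varphi\quad\forall\varphi\in I\tag{4}$$
*for some $\Lambda\in K_N(\tau)$ with $\Lambda h=1$. If $\tau\notin T^*$, one can take $\Lambda\varphi=\varphi(\tau)/h(\tau)$.*

*Proof.* We may assume that $t_k\to\tau$. The case $\tau\notin T^*$ follows by continuity. Otherwise, use (2) at $\tau$ and pass to a subsequence along which the bounded ratios $\psi_i(t_k)/h(t_k)$ converge to numbers $\ell_i$.

Let $\varphi\in I$. The function $\chi_{\tau,\delta}\varphi^0\in I$ coincides with $\varphi^0$ near $\tau$. Therefore, for every $\delta>0$,
$$\limsup_{k\to\infty}\frac{|\varphi^0(t_k)|}{h(t_k)}\le|\chi_{\tau,\delta}\varphi^0|_h\le C\|\chi_{\tau,\delta}\varphi^0\|_N .$$
By Lemma 3.1(a), the left side is zero. So (4) holds with $\Lambda=\sum_i\ell_ia_i$. The relations $\Lambda\in K_N(\tau)$ and $\Lambda h=1$ follow from (4). □

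We call the functionals given by this proposition *limit functionals*.

## 4 Optimality Conditions for Convex SIP Problems with Compact Index Sets

### 4.1 Implicit Optimality Criterion

**Theorem 4.1** [Implicit optimality criterion] *Let a $C^r$ problem satisfy $(A_N)$ and have a finite optimal value $v$. Then there are $m\le d$ limit functionals $\Lambda_i\in K_N(\tau_i)$, $\tau_i\in T$, and numbers $\lambda_i>0$ such that*
$$c(x)+\sum_{i=1}^m\lambda_i\Lambda_if_x\ge v\quad\forall x\in Q_N.\tag{5}$$
*The corresponding problem $(\mathrm{NLP}_N)$ is convex, has value $v$, and its inequalities are strict at $\tilde x$. A point $x^0\in X$ solves* (SIP) *iff it solves this problem. In that case $\Lambda_if_{x^0}=0$ for all $i$.*

*Proof.* By Proposition 3.1, $f_x$ vanishes on $T^*$ for $x\in Q_N$. If $T=T^*$, then $Q_N=X$ and we take $m=0$. So assume that $T\ne T^*$.

For an integer $k\ge1$, let $Y_k:=\{x\in Q_N:|x-\tilde x|\le k\}$. The compact convex sets
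$$\{x\in Y_k:c(x)\le v-1/k\},\qquad\{x\in Y_k:f(x,t)\le0\},\quad t\in T\setminus T^*,$$
have no common point, and they lie in the $d$-dimensional space $\operatorname{aff}X$. By Helly's theorem, some $d+1$ or fewer of them have no common point. The first set is among these, because all the others contain $\tilde x$.

We obtain indices $t_{k1},\dots,t_{kd}\in T\setminus T^*$, possibly repeated, such that $c(x)>v-1/k$ whenever $x\in Y_k$ and $f(x,t_{ki})\le0$ for all $i$. These inequalities are strict at $\tilde x\in Y_k$. The multiplier rule for finitely many convex constraints [20, Sect. 28] gives $\lambda_{ki}\ge0$ with
$$c(x)+\sum_{i=1}^d\lambda_{ki}\frac{f(x,t_{ki})}{h(t_{ki})}\ge v-\frac1k\quad\forall x\in Y_k.\tag{6}$$
Putting $x=\tilde x$, we find $\sum_i\lambda_{ki}\le c(\tilde x)-v+1$.

Pass to a subsequence along which, for each $i$, the numbers $\lambda_{ki}$ converge and the indices $t_{ki}$ satisfy (4). A fixed $x\in Q_N$ lies in $Y_k$ for large $k$, and $f_x\in I$. So (6) yields (5), after the terms with zero multipliers are discarded.

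By (5), the value of $(\mathrm{NLP}_N)$ is at least $v$. It is at most $v$ because its feasible set contains $X$. This proves the criterion. Convexity follows from Proposition 3.1, and $\Lambda_if_{\tilde x}=-1$. For optimal $x^0$, inequality (5) and $\Lambda_if_{x^0}\le0$ give $\Lambda_if_{x^0}=0$. □

**Remark 4.1** Finitely many of the equations (1) define $Q_N$ if $T^*$ is finite, or if $f$ is a polynomial of bounded degree in $x$. In both cases their left sides span a finite-dimensional space.

In general, infinitely many equations may be needed. Take $T=[-1,1]$ and $f(x,t)=e^{-1/t^2}\rho(x-1-t^2)$, where $\rho$ is smooth, convex, and vanishes exactly on $(-\infty,0]$. Then $h=0$, $(A_0)$ holds, and $X=(-\infty,1]$. However, all $t$-derivatives of $f$ at any finite set of indices vanish for some $x>1$.

### 4.2 Explicit Optimality Conditions

Let $\mathcal N(x^0)$ be the normal cone to $Q_N$ at $x^0$, and let $\nabla\Lambda f_{x^0}$ denote the gradient of $x\mapsto\Lambda f_x$ at $x^0$.

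**Theorem 4.2** [Explicit optimality criterion] *Let $(A_N)$ hold, and let $c$ and $\partial^\alpha_tf(\cdot,\tau)$, $|\alpha|\le N$, $\tau\in T$, be continuously differentiable. A point $x^0\in X$ is optimal iff there are $m\le d$ functionals $\Lambda_i\in K_N(\tau_i)$, $\tau_i\in T$, with*
$$\Lambda_if_{x^0}=0,\ i=1,\dots,m,\qquad-\nabla c(x^0)-\sum_{i=1}^m\nabla\Lambda_if_{x^0}\in\mathcal N(x^0).\tag{7}$$
*Moreover:*

*(a) If the functions $\partial^\alpha_tf(\cdot,\tau)$, $|\alpha|\le N$, $\tau\in T^*$, are real analytic, then $Q_N=\operatorname{aff}X$ and $\mathcal N(x^0)=(X-x^0)^\perp$.*

*(b) If the gradients of the equations (1) have constant rank near $x^0$, as they do when $f$ is affine in $x$, then $\mathcal N(x^0)$ is the linear span of $n-d$ of these gradients at $x^0$.*

*Proof.* The function $\mathcal L(x)=c(x)+\sum_i\Lambda_if_x$ is convex on $Q_N$. So the inclusion in (7) means that $x^0$ minimizes $\mathcal L$ on $Q_N$. Necessity follows from (5), with the $\lambda_i$ absorbed into the $\Lambda_i$. Conversely, (7) gives $c(x)\ge\mathcal L(x)\ge\mathcal L(x^0)=c(x^0)$ for $x\in X$.

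(a) The equations (1) are analytic and hold on a nonempty open subset of $\operatorname{aff}X$. Hence they hold on all of $\operatorname{aff}X$. The opposite inclusion follows from Lemma 2.1 and Proposition 3.1.

(b) Choose equations whose gradients at $x^0$ form a basis of the span of all the gradients. Near $x^0$ they define a connected $C^1$ manifold. The left side of any other equation has zero differential along this manifold, so it vanishes there. Thus $Q_N$ coincides with the manifold near $x^0$. The dimension of the manifold is therefore $d$, and $\mathcal N(x^0)$ is its normal space. □

In case (b), condition (7) is a multiplier equation with at most $n$ local functionals in total. Case (a) needs no rank condition.

### 4.3 Necessity of the Assumption

**Theorem 4.3** *Let $T\subset\mathbb R^p$ be nonempty and compact, let $0\le r\le\infty$, and let $h\in C^r(\mathbb R^p)$ be nonnegative on $T$. The following are equivalent.*

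*(i) The ideal $I$ is closed in $C^r(\mathbb R^p)$.*

*(ii) For some $N$, the criterion of order $N$ holds for all $C^r$ problems with index set $T$ and slack function $h$.*

*(iii) Every linear $C^r$ problem in one variable with index set $T$ and slack function $h$ satisfies the criterion of some order.*

*If $I$ is not closed, there is $\varphi\in I$ such that*
$$\min_{x\in\mathbb R}\,(-x),\quad\text{s.t. } x\varphi(t)-h(t)\le0\ \ \forall t\in T\tag{8}$$
*has slack function $h$, optimal solution $x^0=1$, and the following property. For every finite $S\subset T$, one can replace $\varphi$ by a $C^r$ function with the same derivatives of all orders $\le r$ on $S$, so that $h$ remains a slack function and $x^0$ is feasible but not optimal.*

*Proof.* Lemma 2.2 and Theorem 4.1 give (i)⇒(ii), and (ii)⇒(iii) is trivial. Suppose that $I$ is not closed.

*Step 1: localization.* Call an open set $U$ *good* if, for some $N$ and $C$, we have $|\varphi|_h\le C\|\varphi\|_N$ for all $\varphi\in I$ with compact support in $U$. If good sets covered $T$, a finite partition of unity would give $(A_N)$ for some $N$. By Lemma 2.2, some $\tau\in T$ therefore has no good neighborhood.

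*Step 2.* We claim that, for every open $U\ni\tau$, every $N$ and every $\varepsilon>0$, there is $\psi\in I$ with compact support in $U\setminus\{\tau\}$ such that $|\psi|_h=1$ and $\|\psi\|_N<\varepsilon$.

Since $U$ is not good, there are $\eta_k\in I$ with compact supports in $U$ such that $|\eta_k|_h=1$ and $\|\eta_k\|_N\to0$. Decompose them as in (2). By (3), for large $k$ the function $\eta:=\eta_k^0$ satisfies
$$j^N_\tau\eta=0,\qquad|\eta|_h>1/2,\qquad\|\eta\|_N<\varepsilon/4 .$$
Choose $t'\in T$ with $|\eta(t')|>h(t')/2$. Then $t'\ne\tau$, as $\eta(\tau)=0$.

For small $\delta$, the function $(1-\chi_{\tau,\delta})\eta\in I$ vanishes near $\tau$ and equals $\eta$ at $t'$. By Lemma 3.1(a), its norm $\|\cdot\|_N$ is less than $\varepsilon/2$. Dividing it by its seminorm $|\cdot|_h$, which exceeds $1/2$, proves the claim.

*Step 3: construction.* Using Step 2 inductively, choose $\varphi_k\in I$, $k\ge1$, with pairwise disjoint compact supports in $\{t\in B:0<|t-\tau|<1/k\}$. After rescaling and a possible change of sign, we can arrange that
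$$\|\varphi_k\|_{\min(k,r)}<2^{-k},\qquad|\varphi_k|_h=\sup_{T\setminus T^*}\frac{\varphi_k}{h}=\frac k{k+1}.$$
The series $\varphi:=\sum_k\varphi_k$ converges in $C^r(\mathbb R^p)$, and all its derivatives of order $\le r$ vanish at $\tau$. Since the supports are disjoint, $|\varphi|\le h$ on $T$ and $\sup_{T\setminus T^*}\varphi/h=1$.

The feasible set of (8) thus contains $[-1,1]$ and has largest element $1$. So $x^0=1$ is optimal, and $h$ is the slack function of the interior point $0$.

*Step 4: truncation.* Let $S\subset T$ be finite. For large $M$, the function $\hat\varphi:=\sum_{k\le M}\varphi_k$ coincides with $\varphi$ near $S\setminus\{\tau\}$ and vanishes near $\tau$. Hence it has the same derivatives as $\varphi$ on $S$. Also,
$$x\hat\varphi-h\le0\ \text{ on }T\quad\text{for }|x|\le1+1/M.\tag{9}$$
This proves the stated property of (8).

Finally, take any problem $(\mathrm{NLP}_N)$ for (8), and let $S=\{\tau_1,\dots,\tau_m\}$. Here $Q_N=\mathbb R$. For $x=1+1/M$, inequality (9) gives $\Lambda_i(x\varphi-h)=\Lambda_i(x\hat\varphi-h)\le0$. So $x^0$ does not solve $(\mathrm{NLP}_N)$, and (iii) fails. □

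## 5 Special Cases

Under the Slater condition, $T^*=\emptyset$, $(A_0)$ holds, and Theorem 4.1 is the classical reduction theorem. We now turn to problems with immobile indices.

**Case 1. The immobile set is finite**

**Proposition 5.1** *Let $T^*\ne\emptyset$. Then $(A_N)$ implies that, for some $\kappa>0$,*
$$h(t)\ge\kappa\operatorname{dist}(t,T^*)^N\quad\forall t\in T\setminus T^*.\tag{10}$$
*If $T^*$ is finite, then (10) is equivalent to $(A_N)$.*

*Proof.* Let $t\in T\setminus T^*$ and $\delta=\operatorname{dist}(t,T^*)$. The function $\delta^N\chi_{t,\delta}$ belongs to $I$, and its norm $\|\cdot\|_N$ is bounded independently of $t$. So $(A_N)$ gives $\delta^N\le Ch(t)$.

Conversely, let $T^*$ be finite, let $\varphi\in I$, and let $\tau\in T^*$ be nearest to $t$. By (2), (3), Taylor's formula and (10),
$$|\varphi(t)|\le C\|\varphi\|_N\big(h(t)+|t-\tau|^N\big)\le C\|\varphi\|_Nh(t).\qquad\square$$

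For infinite $T^*$, condition (10) is not sufficient. Take $T=[-1,1]^2$ and $h(s,w)=w^4+w^2e^{-1/s^2}$, so that (10) holds with exponent $4$. The function $\varphi=w^2e^{-1/s^2}\in I$ has zero jets at the origin, while $\varphi/h\to1$ along $w=e^{-1/s^2}$. By Proposition 3.2, no $(A_N)$ holds.

**Case 2. The assumptions of Kostyukova and Tchemisova**

Let $T=\{t:g_s(t)\le0,\ s\in S_0\}$ with $S_0$ finite, let the data be smooth as in [9], and take $r=2$. For $\tau\in T^*$, let $s$ range over the constraints active at $\tau$, and put
$$L(\tau)=\{l:\nabla g_s(\tau)^Tl\le0\ \forall s\},\qquad C_0(\tau)=\{l\in L(\tau):\nabla f_x(\tau)^Tl=0\ \forall x\in X\},$$
$$F_2(x,\tau,l)=l^T\nabla^2f_x(\tau)l+\max_w\{\nabla f_x(\tau)^Tw:\ \nabla g_s(\tau)^Tw\le-l^T\nabla^2g_s(\tau)l\ \forall s\}.$$
Let $Q$ be the set of $x$ with $f_x(\tau)=0$ and $\nabla f_x(\tau)\perp C_0(\tau)$ for all $\tau\in T^*$. Let $\bar Q\subset Q$ be defined by the further inequalities $\nabla f_x(\tau)^Tl\le0$, $l\in L(\tau)$.

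Under Assumptions 1 and 2 of [9], the following facts are recorded in [9, Sect. 2].

- $T^*$ is finite, and MFCQ holds at its points.
- $X\subset\bar Q$, and $F_2(x,\tau,l)\le0$ for $x\in X$, $l\in C_0(\tau)$.
- There is $\bar x\in X$ such that $\bar h:=-f_{\bar x}$ is positive on $T\setminus T^*$, $\nabla\bar h(\tau)^Tl>0$ on $L(\tau)\setminus C_0(\tau)$, and $F_2(\bar x,\tau,l)<0$ on $C_0(\tau)\setminus\{0\}$.

**Proposition 5.2** *Under Assumptions 1 and 2 of [9], $(A_2)$ holds and $Q_2=Q$. Every optimal $x^0$ minimizes $c$ on $\bar Q$ subject to at most $d$ constraints, all active at $x^0$, of the forms $f(x,t)\le0$ with $t\in T\setminus T^*$, or $F_2(x,\tau,l)\le0$ with $\tau\in T^*$, $l\in C_0(\tau)$.*

*Proof.* Fix $\tau\in T^*$, $x\in\bar Q$ and $l\in C_0(\tau)$. The linear program in $F_2$ is feasible by MFCQ, and bounded because $x\in\bar Q$. A dual solution $y\ge0$ satisfies $\nabla f_x(\tau)=\sum_sy_s\nabla g_s(\tau)$ and $F_2(x,\tau,l)=l^THl$, where $H=\nabla^2f_x(\tau)-\sum_sy_s\nabla^2g_s(\tau)$. For $t\in T$ we get
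$$f_x(t)\le f_x(t)-\sum_sy_sg_s(t)=\tfrac12(t-\tau)^TH(t-\tau)+o(|t-\tau|^2).\tag{11}$$

Suppose that $\bar h(t_k)=o(|t_k-\tau|^2)$ for some $t_k\to\tau$ in $T\setminus\{\tau\}$. We may assume that $(t_k-\tau)/|t_k-\tau|\to l\in L(\tau)$. Then $\nabla\bar h(\tau)^Tl=0$, so $l\in C_0(\tau)$. Now (11) gives $F_2(\bar x,\tau,l)\ge0$, a contradiction. Since $\bar h\le Ch$ by Lemma 2.1, condition (10) holds with $N=2$, and so does $(A_2)$.

Next we show that
$$I=\{\varphi\in C^2(\mathbb R^p):\ \varphi(\tau)=0,\ \nabla\varphi(\tau)\perp C_0(\tau)\ \ \forall\tau\in T^*\}.\tag{12}$$
By MFCQ, every $l\in C_0(\tau)$ is tangent to $T$, and $\nabla h(\tau)^Tl=0$. This gives the inclusion "$\subset$".

For $\varphi$ in the right side, we have $|\nabla\varphi(\tau)^Tl|\le C\nabla\bar h(\tau)^Tl$ on $L(\tau)$, as one checks on a finite set of generators of this cone. For $t\in T$ near $\tau$, we have $\nabla g_s(\tau)^T(t-\tau)\le C|t-\tau|^2$. Hoffman's error bound for linear inequalities then gives $t-\tau=l+O(|t-\tau|^2)$ with $l\in L(\tau)$. Hence
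$$|\varphi(t)|\le C\big(\bar h(t)+|t-\tau|^2\big)\le Ch(t).$$
This proves (12), and so $Q_2=Q$.

Finally, let $\Lambda$ be a functional from Theorem 4.1, obtained along $t_k\to\tau$. If $\tau\notin T^*$, it gives the active constraint $f(x,\tau)\le0$. If $\tau\in T^*$, then by (10) a subsequence of $(t_k-\tau)/\sqrt{2h(t_k)}$ converges to some $l\in L(\tau)$. If $l\ne0$, then $\bar h(t_k)=O(|t_k-\tau|^2)$, so $\nabla\bar h(\tau)^Tl=0$. Thus $l\in C_0(\tau)$ in either case.

Dividing (11) by $h(t_k)$, we obtain $\Lambda f_x\le F_2(x,\tau,l)$ for all $x\in\bar Q$. So the constraint $\Lambda f_x\le0$ may be replaced by $F_2(x,\tau,l)\le0$. The latter is active at $x^0$, since $0=\Lambda f_{x^0}\le F_2(x^0,\tau,l)\le0$. □

This recovers Theorem 4.2 of [9], with $d$ in place of $n$. By (12), the rank condition in Theorem 4.2(b) becomes the constant rank CQ used in [9].

**Case 3. The slack function is comparable to a subanalytic function**

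**Proposition 5.3** *Suppose that $T$ is a finite union of sets $\pi_j([0,1]^{q_j})$, with each $\pi_j$ smooth near the cube. Suppose that on its cube, each $h\circ\pi_j$ either vanishes identically or is comparable to a monomial $y^{\beta_j}$ with $|\beta_j|\le N$. Then $(A_N)$ holds.*

*Proof.* Let $\varphi\in I$, and put $\psi=\varphi\circ\pi_j$. If $h\circ\pi_j=0$, then $\psi=0$. Otherwise $\psi=O(y^\beta)$ on the cube, where $\beta=\beta_j$. For $\nu<\beta_i$, the derivative $\partial_i^\nu\psi$ then vanishes on the face $y_i=0$, and so do its derivatives along that face.

Applying Taylor's formula in each variable in turn, we get $\psi(y)=y^\beta\partial^\beta\psi(\xi)/\beta!$ for some $\xi$ in the cube. By the chain rule, $|\partial^\beta\psi(\xi)|\le C\|\varphi\|_N$. □

**Corollary 5.1** *Let $T$ be compact and subanalytic, and let $\eta\ge0$ be a continuous subanalytic function on $T$. There is an integer $N=N(T,\eta)$ such that $(A_N)$ holds for every $C^r$ problem with $r\ge N$ whose slack function is comparable to $\eta$ on $T$.*

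*Proof.* By the uniformization theorem [21, Theorem 0.1], the graph of $\eta$ is the image of a compact real analytic manifold under an analytic map $(\pi,\eta\circ\pi)$. By [21, Sect. 4], after composing with a further proper analytic surjection, $\eta\circ\pi$ is locally either zero or a monomial times a nonvanishing function. Cover the manifold by finitely many such coordinate cubes, split them along the coordinate hyperplanes, and apply Proposition 5.3. □

Here $T^*$ may be infinite and singular, and $f$ need not be analytic.

**Case 4. Generic families of smooth problems**

Call $T$ *tame* if, near each of its points, a $C^\infty$ change of coordinates makes it coincide with a compact subanalytic set. This covers compact sets given by finitely many analytic inequalities. It also covers those given by finitely many $C^\infty$ inequalities with linearly independent active gradients.

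Given $k\ge0$, let $\Pi$ be the finite-dimensional space of functions $b_0(t)+\sum_{i=1}^nx_ib_i(t)$, where the $b_i$ are polynomials of degree at most $(n+2)(k+2)$.

**Theorem 5.1** *Let $T$ be compact and tame. Let $F\in C^\infty(\mathbb R^n\times\mathbb R^p\times\mathbb R^k)$, with $F(\cdot,t,u)$ convex for $t\in T$, $u\in\mathbb R^k$. Then Lebesgue almost every $\pi\in\Pi$ has the following property. For every $u$ such that the constraints $f=F(\cdot,\cdot,u)+\pi$ are consistent, $T^*$ is finite and $(A_{k+1})$ holds. For odd $k$, the statement is false with $(A_k)$ in place of $(A_{k+1})$.*

*Proof.* Put $N=k+1$. Let $\mathcal J_j$ be the space of pairs $(\tau,P)$, where $\tau\in\mathbb R^p$ and $P$ is a polynomial of degree at most $j$. We regard $j$-jets as points of $\mathcal J_j$. For $\tau\in T$, let
$$\mu_j(\tau,P):=\liminf_{t\to\tau,\ t\in T\setminus\{\tau\}}\frac{P(t-\tau)}{|t-\tau|^j},$$
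with value $+\infty$ at isolated points of $T$. Define
$$\Gamma:=\{(\tau,P)\in\mathcal J_1:\tau\in T,\ P(0)=0,\ \mu_1\ge0\},$$
$$\Sigma_j:=\{(\tau,P)\in\mathcal J_j:\tau\in T,\ P(0)=0,\ \mu_j=0\}.$$

*Step 1.* We show that $\Gamma$ and $\Sigma_j$, $j\ge1$, are countable unions of $C^1$ manifolds with
$$\operatorname{codim}\Gamma\ge p+1,\qquad\operatorname{codim}\Sigma_j\ge p+j.\tag{13}$$
The sign of $\mu_j$ is unchanged by smooth coordinate changes, so we may assume that $T$ is compact and subanalytic. Then the sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three standard facts [22]: definable sets are finite unions of definable $C^1$ manifolds; those with empty interior have positive codimension; and the dimension of a definable set is at most that of its projection plus the largest dimension of a fiber.

Partition $T$ into such manifolds. If $\tau$ lies in one of dimension $e$, then $\mu_1\ge0$ forces $\nabla P$ into its normal space, of dimension $p-e$. Hence $\dim\Gamma\le p$. Since $\dim\mathcal J_1=2p+1$ and $\Sigma_1\subset\Gamma$, (13) holds for $\Gamma$ and $\Sigma_1$.

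Let $j\ge2$ and $(\tau,P)\in\Sigma_j$. Then $P(t-\tau)\ge-|t-\tau|^j$ on $T$ near $\tau$, and $P(t_i-\tau)=o(|t_i-\tau|^j)$ along some sequence $t_i\to\tau$ in $T\setminus\{\tau\}$. So deleting the terms of degree $j$ maps $\Sigma_j$ into $\Sigma_{j-1}$.

We may assume that $(t_i-\tau)/|t_i-\tau|\to l$. For $\varepsilon>0$, the polynomial $P(z)-\varepsilon(l^Tz)^j$ has $\mu_j\le-\varepsilon$. Thus every fiber of the map $\Sigma_j\to\Sigma_{j-1}$ has empty interior in the space of forms of degree $j$. Now (13) follows by induction.

*Step 2.* For $1\le m\le n+2$, consider the manifold of tuples $(\pi,u,x,\lambda,t_1,\dots,t_m)$ with distinct $t_i\in\mathbb R^p$ and $\lambda\in\mathbb R^m$, $\sum_i\lambda_i=1$. Its dimension is
$$\dim\Pi+k+n+(m-1)+mp.$$
Map it to $\mathbb R^n\times\mathcal J_N\times\mathcal J_1^{m-1}$ by
$$\Big(\sum_i\lambda_i\nabla_xf(x,t_i),\ j^N_{t_1}(-f_x),\ j^1_{t_2}(-f_x),\dots,j^1_{t_m}(-f_x)\Big).$$
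This map is a submersion. Indeed, the base points $t_i$ are free coordinates. With all variables except $\pi$ fixed, the other components depend affinely and surjectively on $\pi$: choose $b_1,\dots,b_n$ to prescribe the first component, and then choose $b_0$ by Hermite interpolation to prescribe the jets.

By (13), the preimage of $\{0\}\times\Sigma_N\times\Gamma^{m-1}$ has codimension at least $n+(p+N)+(m-1)(p+1)$. It is therefore a countable union of $C^1$ manifolds of dimension at most
$$\dim\Pi+k-N=\dim\Pi-1.$$
Its projection to $\Pi$ has measure zero. Take $\pi$ outside these $n+2$ null sets.

*Step 3.* Let $u$ give consistent constraints. If $T^*=\emptyset$, there is nothing to prove. Otherwise $\tilde x$ minimizes $\max_{t\in T}f(\cdot,t)$, with value $0$ and active set $T^*$. Hence $0$ is a convex combination of at most $n+1$ gradients $\nabla_xf(\tilde x,t)$, $t\in T^*$.

Given $\tau\in T^*$, add it to these indices with zero weight if necessary, and label it $t_1$. The first jets of $h$ at all these indices lie in $\Gamma$. By Step 2, $j^N_\tau h\notin\Sigma_N$. Since $h\ge0$ on $T$, this means that $h(t)\ge\kappa|t-\tau|^N$ on $T$ near $\tau$, for some $\kappa>0$. So the compact set $T^*$ is discrete, hence finite, and (10) holds. Proposition 5.1 gives $(A_N)$.

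*Step 4: sharpness.* Let $k$ be odd, $n=p=1$, and $T=[-1,1]\cup[2,3]$. Take a smooth $F$ with
$$F=x-t^{k+1}+\sum_{i=1}^{k-1}u_it^i\ \text{ near }[-1,1],\qquad F=-x+u_k-(t-2)\ \text{ near }[2,3].$$
Consider the $k+2$ equations $\partial_t^if(x,\tau)=0$, $0\le i\le k$, and $f(x,2)=0$, in the unknowns $(x,\tau,u)$. For $\pi=0$ the origin solves them. The linear parts there are $x$; $i!\,u_i$ for $1\le i<k$; $-(k+1)!\,\tau$; and $u_k-x$. These are independent, so a small solution exists for every small $\pi$.

At this solution, $-f_x$ is comparable to $(t-\tau)^{k+1}$ on $[-1,1]$ and to $t-2$ on $[2,3]$. The coefficients of $x$ at the active indices $\tau$ and $2$ have opposite signs, so $X=\{x\}$ and $h=-f_x$. By Proposition 5.1, $(A_k)$ fails. □

By Remark 4.1, the auxiliary problems obtained from Theorem 5.1 have finitely many constraints. Step 4 and Proposition 5.2 also show that the assumptions of [9] fail persistently in some three-parameter families.

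## 6 Example

Let $t=(s,w)$, $T=\{0\le w\le s^2,\ |s|\le1\}$, and $\omega(t)=e^{-1/|t|^2}$ with $\omega(0)=0$. Take $r=\infty$ and consider
$$\min\,(-2x_1-x_2+x_3),\quad\text{s.t. } x_1s^2w+x_2w^2+x_3sw-s^2w(1+\omega(t))\le0\ \ \forall t\in T.$$
For $w=\theta s^2$ with $s\ne0$ and $0<\theta\le1$, the constraint reads $x_1+\theta x_2+x_3/s\le1+\omega$. Letting $s\to0$ from both sides, we find
$$X=\{x:\ x_3=0,\ x_1\le1,\ x_1+x_2\le1\}.$$
Thus $x^0=(1,0,0)$ is optimal. We may take $\tilde x=0$, so that $h=s^2w(1+\omega)$.

The immobile set is the segment $w=0$, and MFCQ fails at the origin, so [9] does not apply. The gradient $\nabla_xf$ vanishes at every index active at $x^0$, so the usual multiplier rule fails too. However, the maps $y\mapsto(\pm y_1,y_1^2y_2)$ make $h$ comparable to $y_1^4y_2$, and Proposition 5.3 gives $(A_5)$.

We now find the functionals. Near the origin, each $\varphi\in I$ equals $w\psi$, where $\psi$ is smooth and $\psi=O(s^2)$ on $T$. Hence $\psi(0)=\partial_s\psi(0)=0$. So $\varphi\mapsto\partial_s\partial_w\varphi(0)$ belongs to $E_2(0)$, and it gives the equation $x_3=0$. Along $w=\theta s^2$, the ratio $\varphi/h$ tends to
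$$\Lambda_\theta\varphi=\tfrac12\partial_s^2\partial_w\varphi(0)+\tfrac\theta2\partial_w^2\varphi(0).$$
Therefore $\Lambda_\theta\in K_3(0)$ for $0<\theta\le1$, and by continuity for $\theta=0$. We have $\Lambda_\theta f_x=x_1+\theta x_2-1$, and
$$c(x)+\Lambda_0f_x+\Lambda_1f_x-\partial_s\partial_wf_x(0)=-2=c(x^0).$$
This is a certificate of order three, with $d=2$ inequalities.

The criterion of order two fails. For $x=(1+\varepsilon,0,0)$, the function $f_x=s^2w(\varepsilon-\omega)\in I$ has zero $2$-jet at the origin. For small $\varepsilon>0$, it is also nonpositive on $T$ near any prescribed finite set of other indices. So $x$ is feasible in a given problem $(\mathrm{NLP}_2)$, and $c(x)<c(x^0)$.

## 7 Perspectives

The following questions are not settled here.

*a)* Theorem 4.3 concerns all problems sharing $T$ and $h$. A single problem may satisfy the criterion although its ideal is not closed. Likewise, the sharpness in Theorem 5.1 refers to Assumption $(A_N)$. The least order of the criterion itself in generic families may be smaller than $k+1$.

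*b)* We give no algorithm for computing $E_N(\tau)$ and $K_N(\tau)$, and no explicit bound for $N$ in Corollary 5.1.

*c)* Noncompact index sets are covered only when the constraints, after positive rescaling, extend with the required smoothness to a compactification in a Euclidean space.

## 8 Conclusions

For convex SIP problems with compact index sets, a criterion of finite order holds for all $C^r$ problems with a given slack function exactly when the ideal of functions dominated by it is closed. In that case the auxiliary problem needs at most $\dim X$ inequalities besides the equations at the immobile indices. The closedness condition follows from the assumptions of [9], and it holds for sufficiently smooth problems with subanalytic index set and slack comparable to a continuous subanalytic function. It also holds for all consistent members of generic smooth finite-parameter families over tame index sets.
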